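\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cube}{\mathbb{F}_2^{\tau}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Rbar}{\overline{\mathbf{R}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\VSTAT}{\mathsf{VSTAT}}
\DeclareMathOperator{\Adv}{Adv}
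\DeclareMathOperator{\Var}{Var}

\title{Computational Limits of Gaussian Graphical Model Selection:\\
An Exponential Gap Beyond Walk-Summability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph of a $p$-node Gaussian model with maximum degree $\Delta$ and edge strength $\kappa$ can be recovered from $O(\Delta\kappa^{-2}\log p)$ samples by exhaustive search, in time $p^{O(\Delta)}$. If the model is walk-summable, $\mathrm{poly}(\Delta/\kappa)\log p$ samples suffice in fixed polynomial time. We show that, for statistical query algorithms and low-degree tests, the search is essentially unavoidable once walk-summability fails. In the regime of fixed $\Delta$ and $p\to\infty$, an algorithm making $p^{O(1)}$ queries needs sample parameter $\exp(\Omega(\Delta^{1/3}))$. An algorithm with sample parameter $\mathrm{poly}(\Delta)$ needs $p^{\Omega(\Delta/\log^4\Delta)}$ queries. Both bounds hold for models whose walk-summability parameter is at most $1+\epsilon$, on graphs in which any two non-neighbors are separated by five vertices. The previously known gap was quadratic in $\Delta$. The construction rests on a local form of the non-rigidity of the Walsh--Hadamard matrix.
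\end{abstract}

\section{Introduction}

Graphical model selection asks for the conditional independence graph of $p$ variables, given far fewer than $p$ samples. A basic aim is to determine for which models this can be done efficiently.

\citet{ATW} gave a transparent sufficient condition for Gaussian models. It has two main parts. The graph should have small \emph{local separators}, and the parameters should be \emph{walk-summable}: the matrix $\Rbar$ of absolute partial correlations should satisfy $\|\Rbar\|<1$. Later, \citet{MVL} showed that neither part is needed statistically, if one can afford time $p^{O(\Delta)}$. \citet{KKMM} showed that walk-summability alone gives an algorithm whose exponent does not depend on $\Delta$.

This leaves the general case. Can every sparse model be learned from $\mathrm{poly}(\Delta/\kappa)\log p$ samples much faster than by exhaustive search? If not, is the condition $\|\Rbar\|<1$ a real boundary, and can small separators make up for its failure? We answer these questions in the two standard restricted models of statistical computation.

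\subsection{Summary of Results}

Our main result, Theorem~\ref{thm:main}, is a tradeoff between time and samples. Informally, time $p^{q}$ and $2^{s}\log p$ samples do not suffice once
\[
\Delta\ \ge\ C_0\, q\,(\log q)\,(s+\log q)^3 .
\]
Here ``do not suffice'' refers to unconditional lower bounds for statistical queries and for low-degree polynomials. The tradeoff has three consequences.

First, polynomial time has an exponential price. For fixed $q$, the coefficient of $\log p$ must grow like $\exp(\Delta^{\Omega(1)})$. For constant $\kappa$, a coefficient $O(\Delta)$ is enough without a time limit.

Second, exhaustive search is nearly optimal. If the coefficient of $\log p$ is any fixed polynomial in $\Delta$, the exponent of $p$ in the running time must be $\Delta/\mathrm{polylog}(\Delta)$.

Third, the walk-summability threshold is sharp. Both statements hold under the promise $\|\Rbar\|\le1+\epsilon$, for every $\epsilon>0$, with $\kappa=\epsilon/\Delta$. They also hold under the promise that the graph has separators of size five.

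The statistical query bounds carry over to sparse linear regression with a known Gaussian design (Theorem~\ref{thm:slr}).

\subsection{Related Work}

The convex methods of \citet{MB} and \citet{RWRY} require incoherence or eigenvalue conditions. Information-theoretic lower bounds are due to \citet{WWR}. They are polynomial in $\Delta$ and $1/\kappa$, as is the upper bound of \citet{MVL}.

The closest computational lower bound is that of \citet{KKMR24}. Through a low-degree analysis, they gave evidence that efficient model selection needs $\Delta^{2-\epsilon}\log p$ samples. \citet{BDT} independently obtained the quadratic gap for sparse regression. Both use sparse PCA with a negative spike, a problem studied by \citet{BB}. We also plant a negative spike, but in a highly correlated background in place of white noise. \citet{KKMR21} proved lower bounds for the preconditioned Lasso, using sparse precision matrices that encode linear equations. We use an encoding of that kind. \citet{KKMR23} asked how many vectors are needed to correlate with all sparse combinations of given features. The core of our proof is a lower bound for that quantity.

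Our algebraic tool is a variant of the theorem of \citet{AW} that the Walsh--Hadamard matrix is the sum of a sparse matrix and a matrix of low rank. \citet{DL} extended this to Fourier and circulant matrices. We need the sparse part to be local in Hamming distance, and we include a short proof. The use of a few common bits to compute many shifts is familiar from communication complexity \citep{PRS}. Links between non-rigidity and linear data structures appear in \citet{DGW}. We also use small-bias sets \citep{NN}. The final passage from small correlations to lower bounds follows \citet{FGRVX} and \citet{BKW}.

\paragraph{Paper Outline}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:main} states the lower bounds, and Section~\ref{sec:construction} describes the hard ensemble. Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendix.

\section{Preliminaries and System Model}\label{sec:prelim}

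\subsection{Gaussian Graphical Models}

Let $X\sim N(0,\bJ^{-1})$ take values in $\R^p$. Its graph has an edge $(i,j)$, for $i\neq j$, exactly when $J(i,j)\ne0$. The partial correlations are
\[
R(i,j)=-\frac{J(i,j)}{\sqrt{J(i,i)J(j,j)}}\quad(i\ne j),\qquad R(i,i)=0 .
\]
Put $\Rbar=[\,|R(i,j)|\,]$. The model is walk-summable if the spectral norm satisfies $\|\Rbar\|<1$ \citep{MJW}. Logarithms are natural unless a base is shown.

\begin{definition}[Model Class]
The class $\cM(p,\Delta,\kappa,\alpha)$ consists of the $p$-node models for which
\begin{enumerate}
\item the maximum degree is at most $\Delta$, and $|R(i,j)|\ge\kappa$ on every edge;
\item $\|\Rbar\|\le\alpha$;
\item any two non-adjacent nodes are separated by a set of at most five other nodes.
\end{enumerate}
\end{definition}

The third condition implies the $(\eta,\gamma)$-local separation property of \citet{ATW} with $\eta=5$ and every $\gamma$.

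Two known upper bounds serve as benchmarks. They are not used in our proofs. Under the first condition, the graph is recovered with high probability from $O(\Delta\kappa^{-2}\log p)$ samples in time $p^{O(\Delta)}$ \citep{MVL}. If also $\|\Rbar\|<1$, it is recovered from $O(\Delta\kappa^{-4}\log p)$ samples in fixed polynomial time \citep{KKMM}.

\subsection{Models of Computation}

\begin{definition}[Statistical Queries; \citealp{Kearns,FGRVX}]
A $\VSTAT(n)$ oracle for a distribution $P$ receives a measurable function $\psi$ with values in $[0,1]$. With $\mu=\E_P\psi$, it returns any number within
\[
\max\Big\{1/n,\ \sqrt{\mu(1-\mu)/n}\Big\}
\]
of $\mu$. A statistical query algorithm accesses $P$ only through such an oracle. It may be adaptive and randomized, and it may compute without limit between queries.
\end{definition}

The sample parameter $n$ plays the role of the coefficient of $\log p$. Indeed, by Bernstein's inequality, $O(nq\log p)$ samples answer any fixed list of $p^q$ queries to this accuracy.

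\begin{definition}[Low-Degree Advantage; \citealp{Hopkins,KWB}]
For a null model $P_0$ and a random alternative $P_g$, let
\[
\Adv(n,\ell)=\max\Big\{\E_g\,\E_{P_g^{\otimes n}}f\ :\ \deg f\le\ell,\ \ \E_{P_0^{\otimes n}}f^2\le1\Big\},
\]
where $f$ ranges over polynomials in the entries of $n$ samples.
\end{definition}

If $\Adv(n,\ell)=1+o(1)$, then no polynomial of degree $\ell$ shifts its mean by more than $o(1)$ null standard deviations. Degree $O(\log p)$ is the usual proxy for polynomial time.

\section{Computational Lower Bounds for Model Selection}\label{sec:main}

\subsection{Assumptions}

\begin{enumerate}
\item[(A1)] \textbf{Scaling.} The integers $q\ge2$, $s\ge3$ and $\Delta$, and the number $\epsilon\in(0,1]$, are fixed, and $p\to\infty$.
\item[(A2)] \textbf{Degree.} For a sufficiently large absolute constant $C_0$,
\[
\Delta\ \ge\ C_0\,q\,(\log q)\,(s+\log q)^3 .
\]
\item[(A3)] \textbf{Model class.} The class $\cM$ is either
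\[
\cM(p,\Delta,\epsilon/\Delta,1+\epsilon)\qquad\text{or}\qquad\cM(p,\Delta,1/5,\infty).
\]
\end{enumerate}

The first class in (A3) is nearly walk-summable. The second has edges of constant strength.

\subsection{The Tradeoff Between Time and Samples}

\begin{theorem}[Computational Converse]\label{thm:main}
Assume (A1)--(A3). For all large $p$ there are a model $P_0\in\cM$ and a finite family $\{P_g\}\subset\cM$ with the following properties. The graph of each $P_g$ is the graph of $P_0$ with one clique added. If $g$ is uniformly distributed, then:
\begin{enumerate}
\item[(i)] There are $\VSTAT(2^s)$ oracles for the models $P_g$ under which every algorithm making at most $p^q$ queries outputs the graph of $P_g$ with probability $o(1)$.
\item[(ii)] If $n\le2^s\log p$ and $\ell\le(q/s)\log p$, then $\Adv(n,\ell)=1+o(1)$.
\end{enumerate}
\end{theorem}

The algorithm may know $P_0$ and the whole family. Part (ii) concerns testing $P_0$ against $P_g$, which any graph estimator for $\cM$ accomplishes. The two ends of the tradeoff are as follows.

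\begin{corollary}[Exponential Gap and Near-Optimality of Search]\label{cor:ends}
For every integer $a\ge2$ there is $c>0$ such that the following hold for all sufficiently large $\Delta$ and both classes in (A3). Failure is meant as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Algorithms making $p^a$ queries to $\VSTAT(\exp(c\Delta^{1/3}))$ fail. Tests of degree $a\log p$ fail with $\exp\big(c(\Delta/\log\Delta)^{1/4}\big)\log p$ samples.
\item[(b)] Algorithms making $p^{c\Delta/\log^4\Delta}$ queries to $\VSTAT(\Delta^a)$ fail. Tests of degree $(c\Delta/\log^5\Delta)\log p$ fail with $\Delta^a\log p$ samples.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item \textbf{A transition at $\|\Rbar\|=1$.} Take $\kappa=\epsilon/\Delta$. When $\|\Rbar\|<1$, the algorithm of \citet{KKMM} uses $O(\Delta^5\epsilon^{-4}\log p)$ samples. When $\|\Rbar\|\le1+\epsilon$, Corollary~\ref{cor:ends}(a) forces a coefficient $\exp(\Delta^{\Omega(1)})$. The information-theoretic requirement is $O(\Delta^3\epsilon^{-2}\log p)$ on both sides, so the transition is purely computational.

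\item \textbf{Comparison with \citet{ATW}.} Their test runs in time $O(p^{\eta+2})$, and our graphs have $\eta=5$. Theorem~\ref{thm:main} shows that small separators do not by themselves make selection tractable at sample size $\mathrm{poly}(\Delta/\kappa)\log p$. A condition on the parameters is needed.

\item \textbf{Comparison with \citet{MVL}.} By Corollary~\ref{cor:ends}(b), the exponent $O(\Delta)$ in their running time is optimal up to logarithmic factors in these models of computation. This remains so if the sample size is multiplied by any fixed power of $\Delta$.

\item \textbf{Comparison with Ising models.} For Ising models with fixed edge strength, every estimator needs a number of samples exponential in $\Delta$ \citep{SW}. Gaussian models have no such statistical obstruction. A stretched exponential nevertheless appears when efficiency is required.

\item \textbf{Scope.} The theorem is unconditional within the two models of computation. For arbitrary algorithms it is evidence of hardness, not a proof. It bounds the coefficient of $\log p$, and it makes no claim about $\omega(\log p)$ samples. The dimension at which it takes effect is doubly exponential in a polynomial of $s$ and $\log q$.
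\end{enumerate}

\paragraph{Proof Outline}
(i) We construct many vectors whose mutual correlations are exponentially small in $s$, although each is a sum of $k<\Delta$ vectors from a short list. (ii) We realize the list as variables of a Gaussian model $P_0$ of bounded degree. The model $P_g$ suppresses the variance of one of the sums. (iii) Small correlations between the sums become small correlations between likelihood ratios, and both lower bounds follow.

\subsection{Implications for Sparse Regression}

Following \citet{KKMR23}, a \emph{$(\Delta,\delta)$-dictionary} for $\Sigma$ is a set of nonzero vectors with the following property. Every nonzero $\Delta$-sparse vector has absolute cosine at least $\delta$ with one of them, in the inner product defined by $\Sigma$.

\begin{theorem}[Regression With Known Design]\label{thm:slr}
Assume (A1)--(A3), and let $\Sigma$ be the covariance matrix of $P_0$.
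\begin{enumerate}
\item[(i)] For large $p$, every $(\Delta,2^{1-s})$-dictionary for $\Sigma$ has more than $p^{q}$ elements.
\item[(ii)] There are $\Delta$-sparse vectors $\beta_g$ with $\beta_g^T\Sigma\beta_g=1/2$ for which the following holds. Let $X\sim P_0$ and $Y=\beta_g^TX+\xi$, with $\xi\sim N(0,1/2)$ independent and $g$ uniform. Under suitable $\VSTAT(2^s)$ oracles for $(X,Y)$, every algorithm making at most $p^q$ queries has probability $o(1)$ of returning a function $f$ with $\E(f(X)-\beta_g^TX)^2\le1/8$.
\end{enumerate}
\end{theorem}

In particular, a dictionary of fixed polynomial size cannot guarantee correlation better than $\exp(-\Omega(\Delta^{1/3}))$. This gives a lower bound for Question 2.2 of \citet{KKMR23}.

\section{Construction of the Hard Ensemble}\label{sec:construction}

From now on, constants in $O(\cdot)$ may depend on the fixed parameters, including $b$ below, but not on $p$ or $D$. We write $\cos(v,v')=\langle v,v'\rangle/(\|v\|\|v'\|)$.

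\subsection{Nearly Orthogonal Sums of Few Vectors}

\begin{proposition}[Nearly Orthogonal Sums]\label{prop:sums}
Fix integers $s\ge3$ and $b\ge1$. There are integers $t$ and $k$, with
\[
3\le k\le61\cdot2^b\,b\,s^2(s+b),
\]
such that the following holds for all large $D$. There are a finite set $\cT$ and vectors $v(g)\in\R^N$, $g\in\cT$, where $N=O(D^s)$, with these properties.
\begin{enumerate}
\item[(a)] There are sets $\cF_1,\dots,\cF_k\subset\R^N$ of vectors with entries $O(1)$, satisfying $\log_2|\cF_j|\le2^{1-b}tD$, such that
\[
v(g)=f_1(g)+\dots+f_k(g),\qquad f_j(g)\in\cF_j .
\]
\item[(b)] $N/2\le\|v(g)\|^2\le2N$ for every $g$.
\item[(c)] There is a function $U=U(g,g')\ge0$ such that
\[
|\cos(v(g),v(g'))|\le65\cdot4^{-s}\,U\qquad\text{whenever }U\le1/64 .
\]
For independent uniform $g,g'\in\cT$ and all $y\ge0$, we have $\Pb[U\ge y]\le2\cdot5^t e^{-tDy/16}$.
\end{enumerate}
\end{proposition}

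The idea is as follows. Let $h$ be the Walsh--Hadamard transform of a random sign vector $g$. The coordinates of $v(g)$ are the products $h(x+a_1)\cdots h(x+a_s)$, where the shifts come from a small-bias set. Because these shifts generate an expander, taking products amplifies small correlations to exponentially small ones.

The same expansion prevents a small set of entries of $h$ from determining many of the products. We therefore work with $g$, on which a shift acts by changing signs. The Walsh--Hadamard matrix is a local matrix plus a matrix of low rank. Once the low-rank parts are given, each product expands into monomials whose variables lie close to $x$. Each monomial is then confined to one of only $k$ subcubes of relative size $2^{-b}$. Collecting the monomials by subcube gives the $k$ summands.

\subsection{The Graphical Models}

Let $b$ be the least integer with $2^b\ge2^{15}q$. Take $t$ and $k$ from Proposition~\ref{prop:sums}, and set
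\begin{equation}\label{eq:D}
D=\lfloor2^{b-2}(\log_2p)/t\rfloor .
\end{equation}
Since $2^b<2^{16}q$ and $b\le17\log_2q$, assumption (A2) gives $k+6\le\Delta$.

\begin{proposition}[Hard Ensemble]\label{prop:models}
Assume (A1)--(A3). For large $p$ there are an invertible matrix $\bB$ and sets $S_g$ of $k$ nodes, $g\in\cT$, with the following properties. Let $w_g$ be the indicator vector of $S_g$, and put
\[
\bJ_0=\bB^T\bB,\qquad\bJ_g=\bJ_0+w_gw_g^T,\qquad u_g=\bB^{-T}w_g .
\]
\begin{enumerate}
\item[(a)] The models $P_0=N(0,\bJ_0^{-1})$ and $P_g=N(0,\bJ_g^{-1})$ belong to $\cM$. Each $S_g$ is an independent set in the graph of $P_0$.
\item[(b)] We have $0<\|u_g\|\le p^3$. On the event $\cG=\{U\le1/64\}$, the cosine $\rho=\cos(u_g,u_{g'})$ satisfies
\begin{equation}\label{eq:rho}
|\rho|\ \le\ 65\cdot4^{-s}U+O(1/\log p)\ \le\ 2\cdot4^{-s}.
\end{equation}
\item[(c)] For all $y\ge0$, we have $\Pb[U\ge y]\le2\cdot5^tp^{-512qy}$. In particular, $\Pb[\cG^c]=O(p^{-8q})$.
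\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For statistical queries and low-degree tests, walk-summability is a sharp threshold for efficient Gaussian model selection from $\mathrm{poly}(\Delta/\kappa)\log p$ samples. Just beyond it, one must pay either a stretched exponential in samples or nearly the full exponent of exhaustive search. We do not know the optimal exponent in place of $1/3$. We also leave open whether $f(\Delta,\kappa)\log p$ samples suffice in fixed polynomial time for some function $f$, and whether our tradeoff follows for all algorithms from a standard hardness assumption.

\appendix

\section{Nearly Orthogonal Sums}

\subsection{Local Non-Rigidity}

For $\tau\ge1$ let $t=2^\tau$. The Walsh--Hadamard matrix is $H(x,y)=t^{-1/2}(-1)^{x\cdot y}$, for $x,y\in\cube$. It is symmetric and orthogonal.

\begin{lemma}[Local Plus Low Rank]\label{lem:local}
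For every integer $r\ge1$ we can write $\bH=\bT+\bE$ so that
\begin{enumerate}
\item[(a)] $T(x,y)=0$ whenever $x$ and $y$ differ in more than $2r$ coordinates;
\item[(b)] $\log_2\big|\{\bE z:z\in\{\pm1\}^t\}\big|\le16\,\tau\,t\,e^{-2r^2/\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\bH=\bH_1^{\otimes\tau}$, where $\bH_1=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. The vectors $e_\pm=(1\pm\sqrt2,\,1)$ are orthogonal eigenvectors of $\bH_1$ with eigenvalues $\pm1$. Let $\bQ$ be the sum, over the $\tau$ tensor factors, of $(\bI-\bH_1)/2$ acting on that factor. Consider a tensor product of $\tau$ vectors $e_\pm$ with exactly $j$ factors equal to $e_-$. It is an eigenvector of $\bQ$ with eigenvalue $j$, and of $\bH$ with eigenvalue $(-1)^j$. These products form an orthogonal basis.

Let $\pi$ be a polynomial of degree at most $2r$ with $\pi(j)=(-1)^j$ for all integers $j$ such that $|j-\tau/2|\le r$. Put $\bT=\pi(\bQ)$ and $\bE=\bH-\bT$. Since $Q(x,y)=0$ when $x$ and $y$ differ in more than one coordinate, (a) holds.

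The symmetric matrix $\bE$ annihilates every basis vector with $|j-\tau/2|\le r$. Hence $\bE z$ is determined by the inner products of $z$ with the remaining basis vectors. By Hoeffding's inequality there are at most $2te^{-2r^2/\tau}$ of these. By induction on $\tau$, every entry of a basis vector has the form $c+c'\sqrt2$ with integers satisfying $|c|+|c'|\le3^\tau$. Each inner product therefore takes at most $(2\cdot6^\tau+1)^2\le2^{8\tau}$ values. This proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sums}}

\paragraph{Parameters.}
Set
\[
r=30\,bs(s+b),\quad m=2rs+1,\quad\tau=bm,\quad t=2^\tau,\quad k=2^bm,\quad M=2(\tau+2)\,64^s .
\]
The stated bounds on $k$ hold. Since $\tau\le3brs$, we have $2r^2/\tau\ge20(s+b)$ and $\tau\le6(s+b)^5$. Consequently
\begin{equation}\label{eq:params}
16\,\tau M\,2^b\ \le\ 3456\,(s+b)^{10}\,64^{s+b}\ \le\ e^{20(s+b)}\ \le\ e^{2r^2/\tau}.
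\end{equation}

Choose $a_1,\dots,a_M\in\cube$ such that
\begin{equation}\label{eq:bias}
\Big|\frac1M\sum_{i=1}^M(-1)^{a_i\cdot y}\Big|\le8^{-s}\qquad\text{for all }y\ne0 .
\end{equation}
Such a choice exists. For independent uniform $a_i$, Hoeffding's inequality and a union bound show that \eqref{eq:bias} fails with probability at most $2^{\tau+1}e^{-(\tau+2)}<1$.

\paragraph{The vectors.}
Let $g=(g_1,\dots,g_D)$, where each $g_c:\cube\to\{\pm1\}$, and put $h_c=\bH g_c$. Let $\cT$ be the set of $g$ for which
\begin{equation}\label{eq:typical}
\Big|\frac1D\sum_{c=1}^Dh_c(x)^2-1\Big|\le\frac1{2s}\qquad\text{for all }x\in\cube .
\end{equation}
For uniform signs and fixed $x$, the variables $h_c(x)^2$ are i.i.d.\ with mean one. Since $t$ is fixed, $\cT$ contains at least half of all $g$ when $D$ is large.

The vector $v(g)$ has $N=t(MD)^s$ coordinates. They are indexed by $x\in\cube$ and pairs $(i_1,c_1),\dots,(i_s,c_s)\in[M]\times[D]$, and their values are
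\begin{equation}\label{eq:v}
\prod_{l=1}^s h_{c_l}(x+a_{i_l}).
\end{equation}

\paragraph{Part (a).}
Put $g_{i,c}(y)=(-1)^{a_i\cdot y}g_c(y)$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:split}
h_c(x+a_i)=(\bH g_{i,c})(x)=(\bE g_{i,c})(x)+\sum_{y}T(x,y)\,(-1)^{a_i\cdot y}g_c(y),
\end{equation}
where the sum is over points $y$ within Hamming distance $2r$ of $x$.

Divide the $\tau$ coordinates into $m$ blocks of size $b$. For each block $I$ and each $\zeta\in\mathbb F_2^I$, consider the subcube $\{y:y_I=\zeta\}$. There are $k$ such subcubes, say $C_1,\dots,C_k$, and each has $2^{-b}t$ points. Define the $j$th \emph{view} of $g$ to be the pair
\[
\Big(\ (g_c(y))_{y\in C_j,\ c\le D}\ ,\ \ (\bE g_{i,c})_{i\le M,\ c\le D}\ \Big).
\]
By Lemma~\ref{lem:local}(b) and \eqref{eq:params}, the binary logarithm of the number of possible $j$th views is at most
\[
2^{-b}tD+MD\cdot16\,\tau\,t\,e^{-2r^2/\tau}\ \le\ 2^{1-b}tD .
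\]

Substitute \eqref{eq:split} into \eqref{eq:v} and expand the product. For each $l\le s$, a term of the expansion selects either the summand containing $\bE$ or a point $y_l$ within distance $2r$ of $x$. In total, the selected points differ from $x$ in at most $2rs<m$ coordinates. So there is a block $I$ on which all of them agree with $x$. Take the first such block, and assign the term to the subcube $\{y:y_I=x_I\}$.

This assignment does not depend on $g$. A term assigned to $C_j$ is a function of the $j$th view. Let $f_j(g)\in\R^N$ collect, coordinate by coordinate, the terms assigned to $C_j$. Then $v(g)=\sum_jf_j(g)$, and $f_j(g)$ depends only on the $j$th view. Hence the set $\cF_j$ of its values has the required size. Each coordinate of $f_j(g)$ is a sum of at most $(t+1)^s$ terms, each bounded independently of $D$. So the entries are $O(1)$.

\paragraph{Part (b).}
For $g,g'\in\cT$, with transforms $h_c$ and $h'_c$, define
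\[
\phi(x)=\frac1D\sum_ch_c(x)h'_c(x),\qquad(A\phi)(x)=\frac1M\sum_i\phi(x+a_i).
\]
Write $\E_x$ for the average over $\cube$. Summing over the coordinates in \eqref{eq:v} gives
\begin{equation}\label{eq:inner}
\langle v(g),v(g')\rangle=N\,\E_x\big[(A\phi)(x)^s\big].
\end{equation}
If $g'=g$, then \eqref{eq:typical} places every value of $A\phi$ within $1/(2s)$ of one. Its $s$th power then lies in $[1/2,2]$, which proves (b).

\paragraph{Part (c).}
Let $U=\E_x\phi(x)^2$. By \eqref{eq:typical} and Cauchy--Schwarz, $|\phi|\le2$ everywhere. Write $A\phi=\bar\phi+e$, where $\bar\phi=\E_x\phi$. Then $|\bar\phi|\le\sqrt U$ and $|e|\le4$. The operator $A$ is diagonal in the basis of characters, so \eqref{eq:bias} gives $\E_xe^2\le64^{-s}U$. By \eqref{eq:inner} and part (b),
\[
|\cos(v(g),v(g'))|\ \le\ 2\cdot2^{s-1}\big(|\bar\phi|^s+\E_x|e|^s\big)\ \le\ 2^s\big(U^{s/2}+4^{s-2}64^{-s}U\big).
\]
If $U\le1/64$, then $U^{s/2}\le8^{2-s}U$, and the right side is at most $65\cdot4^{-s}U$.

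For the tail bound, fix $g\in\cT$ and first let $g'$ have independent uniform signs. For a unit vector $z\in\R^t$,
\[
\langle z,\phi\rangle=\frac1D\sum_c\big\langle\bH(z\odot h_c),\,g'_c\big\rangle,
\]
where $\odot$ is the entrywise product. This is a linear form in the signs. By \eqref{eq:typical}, its coefficient vector has squared norm $D^{-2}\sum_{x}z(x)^2\sum_ch_c(x)^2\le2/D$. Hence $\Pb[\langle z,\phi\rangle\ge\delta]\le e^{-D\delta^2/4}$ for $\delta\ge0$.

The unit sphere has a $1/2$-net of size at most $5^t$, and $\|\phi\|\le2\max_z\langle z,\phi\rangle$ over this net. Since $\|\phi\|^2=tU$, we obtain $\Pb[U\ge y]\le5^te^{-tDy/16}$. Conditioning on $g'\in\cT$ costs a factor of at most two. \qed

\section{Realization as a Graphical Model}

This section proves Proposition~\ref{prop:models}.

\subsection{The Null Model}

We define $P_0$ through an acyclic system of linear equations. Each variable equals an integer combination of its parents plus its own standard Gaussian noise $Z_i$, and the noises are independent. For $j\le k$ and $f\in\cF_j$, let $\lfloor Df\rfloor\in\mathbb Z^N$ be the entrywise integer part. There are three kinds of nodes.

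\begin{enumerate}
\item \textbf{Amplifiers.} For each $\nu\in[N]$, take a path with $\lceil2\log_2p\rceil$ edges. Its first node has no parent. Each later node equals twice its predecessor, plus noise. The last node equals $\sigma G_\nu$, where the $G_\nu$ are independent standard Gaussians and $p^2\le\sigma\le3p^2$.

\item \textbf{Copies.} Continue the $\nu$th path with $\sum_j\sum_{f\in\cF_j}|\lfloor Df\rfloor_\nu|$ further nodes. Each equals its predecessor, plus noise. We call these nodes copies of $\nu$.

\item \textbf{Accumulators.} For each pair $(j,f)$ with $f\in\cF_j$, start a new path at a node with no parent. Each later node equals its predecessor, plus or minus a previously unused copy, plus noise. The path uses $|\lfloor Df\rfloor_\nu|$ copies of each $\nu$, with the sign of $\lfloor Df\rfloor_\nu$. Its last node is the \emph{output} $(j,f)$.
\end{enumerate}

For the nearly walk-summable class, we also give each of these nodes $i$ a \emph{twin} $i'$, defined by
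\[
X_{i'}=X_i+W^{-1/2}Z_{i'},\qquad W=(k+1)/\epsilon .
\]

By \eqref{eq:D} and Proposition~\ref{prop:sums}(a), there are at most $k\sqrt p$ outputs. Both $N$ and $D$ are polylogarithmic in $p$, and the entries of $\lfloor Df\rfloor$ are $O(D)$. The number of nodes is therefore $\sqrt p\,(\log p)^{O(1)}$, which is at most $p$ for large $p$. We add isolated standard Gaussians to reach $p$ nodes.

The equations have the form $\bB X=Z$, with $\bB$ triangular and invertible. Hence $X$ has precision matrix $\bJ_0=\bB^T\bB$. Let $S_g$ consist of the outputs $(j,f_j(g))$, for $j\le k$.

\subsection{Membership in the Model Class}

First consider the system without twins. An off-diagonal entry of $\bJ_0$ can be nonzero only for a parent and its child, or for two parents of one child. Inspecting the three kinds of nodes shows the following.
\begin{itemize}
\item All entries of $\bJ_0$ are integers, and the diagonal entries lie between $1$ and $5$.
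\item In each row, the absolute values of the off-diagonal entries sum to at most $4$.
\item At an output, the diagonal entry is $1$ and this sum is at most $2$. No two outputs are adjacent.
\end{itemize}
Adding $w_gw_g^T$ therefore creates a clique on $S_g$ and changes no other edge. The diagonal entries remain at most $5$, and the absolute off-diagonal row sums are at most $k+1$. So the degree is at most $k+1$, and every edge has $|R(i,j)|\ge1/5$.

Now include the twins. This adds $W$ to $J(i,i)$ and creates the entries $J(i',i')=W$ and $J(i,i')=-W$. The degree is at most $k+2\le\Delta$. Every edge satisfies
\[
|R(i,j)|\ \ge\ \frac1{W+5}\ \ge\ \frac{\epsilon}{k+6}\ \ge\ \frac\epsilon\Delta .
\]
The matrix $\Rbar$ is the sum of two symmetric matrices. One is supported on the matching between nodes and their twins, and its entries are below one. The other has row sums at most $(k+1)/W=\epsilon$. Hence $\|\Rbar\|\le1+\epsilon$.

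In both versions, every node outside $S_g$ has degree at most five. Of two non-adjacent nodes, at least one lies outside the clique $S_g$, and its neighborhood separates it from the other. The same bounds hold for $P_0$, where all degrees are at most five. This proves part (a).

\subsection{Correlations}

Under $P_0$ we have $w_g^TX=u_g^TZ$. Following the equations,
\[
w_g^TX=\sigma\sum_{\nu}\Big(\sum_{j=1}^k\lfloor Df_j(g)\rfloor_\nu\Big)G_\nu+\langle u'_g,Z\rangle,
\]
where $u'_g$ collects the noises of copies and accumulators. Each copy is used once, so every entry of $u'_g$ is at most $p$ in absolute value. Thus $\|u'_g\|\le p^{3/2}\le\sigma$. The inner sum differs from $Dv(g)_\nu$ by at most $k$.

The $G_\nu$ are orthonormal linear forms in $Z$. So there is a linear isometry $\iota:\R^N\to\R^p$, not depending on $g$, such that
\[
\Big\|\frac{u_g}{\sigma D}-\iota\,v(g)\Big\|\ \le\ \frac{(k+1)\sqrt N}{D}.
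\]
By Proposition~\ref{prop:sums}(b), this error is $O(1/D)$ relative to $\|v(g)\|$. It follows that $0<\|u_g\|\le p^3$ for large $p$, and that
\[
\cos(u_g,u_{g'})=\cos(v(g),v(g'))+O(1/D).
\]
Since $D$ is of order $\log p$, Proposition~\ref{prop:sums}(c) gives part (b). Finally, \eqref{eq:D} gives $tD\ge2^{b-2}\log p\ge2^{13}q\log p$ for large $p$. Substituting this into the tail bound of Proposition~\ref{prop:sums}(c) gives part (c). \qed

\section{Proofs of the Lower Bounds}

\subsection{Likelihood Ratios}

We work in the coordinates $Z=\bB X$. This invertible linear change affects neither model of computation. Under $P_0$, the vector $Z$ is standard Gaussian. Under $P_g$, it has precision matrix $\bI+u_gu_g^T$, and therefore covariance matrix $\bI-\bar u_g\bar u_g^T$, where $\bar u_g=u_g/\sqrt{1+\|u_g\|^2}$. The likelihood ratio is
\[
L_g(Z)=\sqrt{1+\|u_g\|^2}\ \exp\big(-\langle u_g,Z\rangle^2/2\big).
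\]
Put $\theta=\langle\bar u_g,\bar u_{g'}\rangle$, so that $|\theta|\le|\rho|$. Writing $\E_0$ for expectation under the null, a Gaussian integral gives
\begin{equation}\label{eq:pair}
\E_0[L_gL_{g'}]=\left(\frac{(1+\|u_g\|^2)(1+\|u_{g'}\|^2)}{(1+\|u_g\|^2)(1+\|u_{g'}\|^2)-\langle u_g,u_{g'}\rangle^2}\right)^{1/2}=(1-\theta^2)^{-1/2}.
\end{equation}
Since $1-\theta^2\ge1-\|\bar u_g\|^2=1/(1+\|u_g\|^2)$, this quantity is at most $2p^3$.

\subsection{Statistical Queries}

The next lemma is the argument of \citet{FGRVX}, adapted to our tail bound.

\begin{lemma}[Null Answers Remain Valid]\label{lem:sq}
Let $Q_g$, $g\in\cT$, be distributions with densities $L_g$ relative to a null $Q_0$, and put $\chi(g,g')=\E_0[L_gL_{g'}]-1$. Suppose that $|\chi|\le2\cdot4^{-s}$ on $\cG$ and that $|\chi|\le2p^3$ always. Suppose also that no output is correct for both $g$ and $g'$ when $(g,g')\in\cG$. Then there are $\VSTAT(2^s)$ oracles under which every algorithm making at most $p^q$ queries is correct with probability $o(1)$, for uniform $g$.
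\end{lemma}

\begin{proof}
Let $n=2^s$. For a query $\psi$, let $\mu_0$ and $\mu_g$ be its means under $Q_0$ and $Q_g$. The oracle returns $\mu_0$ when this is a valid answer, and $\mu_g$ otherwise.

Fix $\psi$, and let $V=\Var_0\psi$. If $V=0$, then $\mu_0$ is always valid, so assume $V>0$. Let $\mathcal E$ be the set of $g$ for which $\delta=\mu_g-\mu_0$ exceeds the tolerance, and let $\omega=\Pb[g\in\mathcal E]$. For $g\in\mathcal E$,
\[
V\le\mu_0(1-\mu_0)\le\mu_g(1-\mu_g)+\delta\le2n\delta^2 .
\]
By Cauchy--Schwarz,
\[
\omega\sqrt{\frac V{2n}}\ \le\ \E_0\Big[(\psi-\mu_0)\,\E_g\big[\mathbf 1_{\mathcal E}(g)(L_g-1)\big]\Big]\ \le\ \sqrt V\,\Big(\E_{g,g'}\big[\mathbf 1_{\mathcal E}(g)\mathbf 1_{\mathcal E}(g')\chi(g,g')\big]\Big)^{1/2}.
\]
Since $s\ge3$, we have $2\cdot4^{-s}\le1/(4n)$. Therefore
\[
\frac{\omega^2}{2n}\le\frac{\omega^2}{4n}+2p^3\,\Pb[\cG^c].
\]
Proposition~\ref{prop:models}(c) now gives $\omega=O(p^{3/2-4q})=O(p^{-3q})$. Deviations in the other direction are handled by the query $1-\psi$.

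Fix the random bits of the algorithm, and run it with the null answers. This yields at most $p^q$ queries and one output, none of which depend on $g$. With probability $1-O(p^{-2q})$ over $g$, all these answers are valid for $Q_g$, and the true run coincides with this run. Any two indices for which the output is correct form a pair outside $\cG$. So the output is correct with probability at most $\Pb[\cG^c]^{1/2}=o(1)$. Averaging over the random bits completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Use the models of Proposition~\ref{prop:models}. On $\cG$, equations \eqref{eq:rho} and \eqref{eq:pair} give $0\le\chi\le\theta^2\le2\cdot4^{-s}$. We always have $0\le\chi\le2p^3$. If $P_g$ and $P_{g'}$ have the same graph, then $S_g=S_{g'}$. In that case $\rho=1$, so $(g,g')\notin\cG$. Lemma~\ref{lem:sq} applies.
\end{proof}

\subsection{Low-Degree Tests}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
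The advantage is the $L^2(P_0^{\otimes n})$ norm of the projection of $\E_gL_g^{\otimes n}$ onto polynomials of degree at most $\ell$.

For $0<\lambda<1$, the Ornstein--Uhlenbeck operator with parameter $\lambda$ multiplies the Hermite component of degree $i$ by $\lambda^i$. It also maps the likelihood ratio of $N(0,\bI-\bar u\bar u^T)$ to that of $N(0,\bI-\lambda^2\bar u\bar u^T)$. Formula \eqref{eq:pair} holds for any two vectors $\bar u$ of norm below one. Hence the inner product of the degree-$i$ components of $L_g^{\otimes n}$ and $L_{g'}^{\otimes n}$ is the coefficient of $\lambda^i$ in $(1-\lambda^2\theta^2)^{-n/2}$. Write $(1-x)^{-n/2}=\sum_jc_jx^j$, where all $c_j\ge0$. Then, as in \citet{BKW},
\begin{equation}\label{eq:adv}
\Adv(n,\ell)^2=\E_{g,g'}\sum_{j\le\ell/2}c_j\theta^{2j}.
\end{equation}
We will use the bound $(1-x)^{-n/2}\le e^{nx}$, valid for $0\le x\le1/2$.

\emph{The event $\cG^c$.} Since $|\theta|\le1$, the sum in \eqref{eq:adv} is at most
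\[
\sum_{j\le\ell/2}c_j\ \le\ 2^{s\ell/2}(1-2^{-s})^{-n/2}\ \le\ 2^{s\ell/2}\,e^{n2^{-s}}\ \le\ p^{q/2+1}.
\]
This event has probability $O(p^{-8q})$, so it contributes $o(1)$.

\emph{The event $\cG$.} Here the sum is at most $e^{n\theta^2}$. Put $V=U\log p$. By \eqref{eq:rho} and $s\ge3$,
\[
n\theta^2\ \le\ 2\cdot65^2\cdot8^{-s}\,U^2\log p+O(1/\log p)\ \le\ \frac{17V^2}{\log p}+O(1/\log p).
\]
On $\cG$ we have $17V^2/\log p=17UV\le V$. Using $e^x\le1+xe^x$, the contribution of $\cG$ is at most
\[
(1+o(1))\Big(1+\frac{17}{\log p}\,\E\big[V^2e^V\big]\Big).
\]
Proposition~\ref{prop:models}(c) gives $\Pb[V\ge y]\le2\cdot5^te^{-512y}$, so $\E[V^2e^V]=O(1)$.

Together these bounds give $\Adv(n,\ell)^2\le1+o(1)$. The constant polynomial gives $\Adv(n,\ell)\ge1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ends}}

An answer that is valid for $\VSTAT(n)$ is valid for every smaller sample parameter. Let $c'>0$ be small in terms of $a$. For large $\Delta$, each of the following choices satisfies (A1) and (A2).

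For the first claim in (a), take $q=a$ and $s=\lfloor c'\Delta^{1/3}\rfloor$. For the second, take $s=\lfloor c'(\Delta/\log\Delta)^{1/4}\rfloor$ and $q=as$. For (b), take $s=\lceil a\log_2\Delta\rceil$ and $q=\lfloor c'\Delta/\log^4\Delta\rfloor$. In each case, apply Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:slr}}

Let $\hat u_g=u_g/\|u_g\|$. The map $w\mapsto\bB^{-T}w$ carries the inner product defined by $\Sigma=\bJ_0^{-1}$ to the Euclidean one.

For (i), fix a unit vector $z$. Let $\mathcal E=\{g:\langle z,\hat u_g\rangle\ge2^{1-s}\}$ and $\omega=\Pb[g\in\mathcal E]$. Then
\[
4\cdot4^{-s}\omega^2\ \le\ \big\|\E_g[\mathbf 1_{\mathcal E}(g)\hat u_g]\big\|^2\ \le\ 2\cdot4^{-s}\omega^2+\Pb[\cG^c],
\]
so $\omega=O(p^{-4q})$. The same holds for $-z$. Thus one dictionary element serves an $O(p^{-4q})$ fraction of the $\Delta$-sparse vectors $w_g$, which proves (i).

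For (ii), take $\beta_g=w_g/(\sqrt2\,\|u_g\|)$, so that $\beta_g^TX=\langle\hat u_g,Z\rangle/\sqrt2$. Under the null, let $Y$ be a standard Gaussian independent of $X$. By Mehler's formula, the likelihood ratio is $\sum_{j\ge0}2^{-j/2}\mathsf h_j(\langle\hat u_g,Z\rangle)\,\mathsf h_j(Y)$, where the $\mathsf h_j$ are the orthonormal Hermite polynomials. Hence
\[
\chi(g,g')=\sum_{j\ge1}(\rho/2)^j,\qquad\text{and so}\qquad|\chi|\le|\rho| .
\]
If one function $f$ has error at most $1/8$ for both $g$ and $g'$, the triangle inequality gives $\|\hat u_g-\hat u_{g'}\|\le1$. Then $\rho\ge1/2$, so $(g,g')\notin\cG$ by \eqref{eq:rho}. Lemma~\ref{lem:sq} applies. \qed

\end{document}
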